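\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\ol}{\overline}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rme}{{\rm e}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\eps}{\varepsilon}

\title{A necessary and sufficient condition for the tail equivalence of queue lengths in BMAP/GI/1 queues with heavy-tailed service times and light-tailed batches}
\author{Claude}
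\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which features of the arrival process affect the tail of the stationary queue length in a stable BMAP/GI/1 queue with light-tailed batch sizes. The service time distribution is any heavy-tailed distribution with finite mean. It need not be subexponential, long-tailed or smooth. We show that the queue length is nevertheless long-tailed, and we give a series that is asymptotic to its tail. The main theorem identifies an index $r\in\{1,2,\dots,\infty\}$, depending only on the service time distribution and the arrival rate, such that two of these queues with the same service time distribution have asymptotically equal tails if and only if the first $r$ cumulant rates of their arrival processes agree. For Weibull service times with shape $\beta\in(0,1)$ we have $r=\lfloor 1/(1-\beta)\rfloor$, and $r\le2$ whenever the service time tail is bounded below by a power. As applications, we obtain a single-integral formula for every subexponential equilibrium service time distribution, and we prove that the classical formula holds if and only if that distribution is subexponential and square-root insensitive.
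\end{abstract}

\section{Introduction}

The subject of this paper is the stationary number $L$ of customers in a single-server queue with a batch Markovian arrival process (BMAP) and heavy-tailed service times. Let $\lambda$ be the arrival rate, $\rho<1$ the load, $H$ the service time distribution and $H_\rme$ its equilibrium distribution. The classical formula for this queue is
\begin{equation}\label{classical}
\PP(L>k)\sim\frac{\rho}{1-\rho}\,\ol H_\rme(k/\lambda),\qquad k\to\infty .
\end{equation}
When it holds, the variability and correlation of the arrivals have no effect on the tail.

Formula \eqref{classical} has been proved in increasing generality. Asmussen, Kl\"uppelberg and Sigman (1999) obtain it for Poisson arrivals when $H_\rme$ is subexponential and square-root insensitive, that is, $\ol H_\rme(x+\sqrt x)\sim\ol H_\rme(x)$. They also show that it fails for Weibull tails with shape at least $1/2$, and they derive corrected formulas for such moderately heavy tails. Foss and Korshunov (2000) treat renewal arrivals in both regimes. The corrections in these two papers come from large deviations of the arrivals and are computed under regularity conditions on the tail. Jelenkovi\'c, Mom\v{c}ilovi\'c and Zwart (2004) and Masuyama (2013a) develop the square-root insensitive theory for cumulative processes. The latter paper leaves the generalization of the moderately heavy case open. For BMAP arrivals, \eqref{classical} is due to Masuyama, Liu and Takine (2009). Masuyama (2013b), which is our starting point, weakens their conditions by means of a theorem on GI/G/1-type Markov chains. All these queue length formulas rest on subexponentiality, under which a long queue is caused by one large event.

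We ask the underlying question for an \emph{arbitrary} heavy-tailed $H$ with finite mean: exactly what must be known about the arrivals to know the tail of $L$? Our main result, Theorem~\ref{thm-main}, answers it for BMAPs with light-tailed batches. One must know the first $r$ cumulant rates of the counting process, and nothing else. The index $r$ is defined by a sequence of conditions on the waiting time tail of the queue with deterministic arrivals. The first of these conditions is square-root insensitivity. No regularity of $H$ is assumed, so a long queue may be caused by any number of long services. To our knowledge this classification is new even for compound Poisson arrivals. On the way we show that $L$ is always long-tailed, and that the arrival phase given $L>k$ is asymptotically stationary.

We then apply these results to particular service times. If $\ol H(x)=\exp\{-o(x^{1/3})\}$, however irregular $H$ may be, the rate and the variance rate of the arrivals determine the tail. If $H_\rme$ is subexponential, then $r$ can be read from $H_\rme$, and we give a formula for the tail that needs no further condition on $H$. We also show that the known sufficient condition for \eqref{classical} is necessary. Heavy-tailed batches, which Masuyama (2013b) also considers, are not covered here.

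Section~\ref{sec-prelim} describes the model and collects preliminary facts. Section~\ref{sec-main} states and proves the main results, and Section~\ref{sec-app} contains the applications. Three technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{Basic definitions and notation}

For a distribution function $F$ we write $\ol F=1-F$. For a sequence of matrices or vectors we write $\ol{\vc M}(k)=\sum_{l>k}\vc M(l)$. The column vector of ones is $\vc e$, and $\ol\Phi$ is the standard normal tail. The relation $\sim$ means that the ratio tends to one, entrywise, as the argument tends to infinity. The letters $K$ and $c$ denote positive constants that may depend on the model and may change from line to line. Subscripts show further dependence.

\subsection{The BMAP/GI/1 queue}

The BMAP (Lucantoni 1991) has a phase process $J(t)$ on a finite set and a counting process $N(t)$ with $N(0)=0$. The matrix $\vc C$ contains the rates of transitions without arrivals, and $\vc D(k)$, $k\ge1$, those of transitions with $k$ arrivals. Put $\widehat{\vc D}(z)=\sum_kz^k\vc D(k)$. Let $\vc P(t;k)$ have $(i,i')$ entry $\PP(N(t)=k,J(t)=i'\mid J(0)=i)$, so that
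\[
\sum_{k\ge0}z^k\vc P(t;k)=\exp\{t(\vc C+\widehat{\vc D}(z))\}.
\]
Service is first-come-first-served. The service times are i.i.d.\ with distribution $H$ and independent of the arrivals. The following assumption is in force for every queue in this paper.

\begin{assumpt}\label{assu}
(i) The generator $\vc C+\widehat{\vc D}(1)$ is irreducible, with stationary vector $\vc\varpi$, and $\lambda:=\vc\varpi\sum_kk\vc D(k)\vc e>0$. (ii) $\widehat{\vc D}(z)$ is finite for some $z>1$. (iii) $H(0)=0$, $H$ has finite mean $h$, and $\rho:=\lambda h<1$. (iv) $H$ is heavy-tailed: $\int_0^\infty\rme^{\theta x}\rmd H(x)=\infty$ for all $\theta>0$.
\end{assumpt}

Let $H_\rme(x)=h^{-1}\int_0^x\ol H(t)\rmd t$ and
\[
\vc P(k)=\int_0^\infty\vc P(t;k)\rmd H(t),\qquad
\vc P_\rme(k)=\int_0^\infty\vc P(t;k)\rmd H_\rme(t).
\]
Let $\vc y(k)$ be the row vector of the steady-state probabilities $\PP(L=k,J=i)$. Then $\vc y(0)\vc e=1-\rho$. By Takine (2000), $(\vc y(k))_{k\ge0}$ is also the stationary distribution of the M/G/1-type Markov chain that moves from level $l$ to level $(l-1)^++k$ with block $\vc P(k)$.

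For $\theta$ near zero, let $\kappa(\theta)$ be the Perron eigenvalue of $\vc C+\widehat{\vc D}(\rme^\theta)$. This function is analytic. We call $\kappa_m:=\kappa^{(m)}(0)$ the $m$th \emph{cumulant rate}. It is the limit of $t^{-1}$ times the $m$th cumulant of $N(t)$. Thus $\kappa_1=\lambda$, and $v:=\kappa_2$ is the variance rate. If $\tau$ is the length of a regeneration cycle starting at time zero, then $v=\EE[(N(\tau)-\lambda\tau)^2]/\EE[\tau]$. Hence $v>0$, since $\tau$ has a density and $N(\tau)$ is an integer.

Fix a small $\theta_0>0$ such that $\kappa''>0$ on $[-\theta_0,\theta_0]$, and define
\begin{equation}\label{def-p}
I(a)=\max_{|\theta|\le\theta_0}\{\theta a-\kappa(\theta)\},\qquad
p(t,j)=\Big(\frac{\lambda}{2\pi vj}\Big)^{1/2}\rme^{-tI(j/t)},\quad t>0,\ j\ge1 .
\end{equation}
Whenever $t$ and $j$ appear together, we write $x=j-\lambda t$ for the excess of arrivals. Since $I(a)\ge c(a-\lambda)^2/(1+|a-\lambda|)$, we have
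\begin{equation}\label{p-bound}
p(t,j)\le K\exp\{-cx^2/(j+|x|)\}.
\end{equation}
Since $|I'(a)|\le K|a-\lambda|$, there is $\eta>0$ such that
\begin{equation}\label{p-shift}
\Big|\log\frac{p(t,j+s)}{p(t,j)}\Big|\le\frac{Ks(|x|+s)}{j},\qquad s\ge1,\ |x|+s\le\eta j .
\end{equation}
We decrease $\eta$ below when necessary. The next lemma contains standard facts of Cram\'er type; compare Richter (1957). The average in part (ii) removes any periodicity of the BMAP.

\begin{lem}\label{lem-bmap}
{\rm(i)} For every initial phase, $(N(t)-\lambda t)/\sqrt{vt}$ is asymptotically standard normal, and
\[
\PP\Big(\sup_{s\le t}|N(s)-\lambda s|\ge y\Big)\le K\exp\{-cy^2/(t+y)\},\qquad t,y>0 .
\]
{\rm(ii)} There is an integer $d\ge1$ such that, uniformly for large $j$ and $|x|\le\eta j$,
\[
\frac1d\sum_{l=0}^{d-1}\vc P(t;j+l)=p(t,j)\big\{\vc e\vc\varpi+O(|x|/j+j^{-1/2})\big\}.
\]
\end{lem}
\begin{proof} See Appendix~\ref{app-bmap}. \end{proof}

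\subsection{Long-tailed distributions}

A \emph{tail} is a function $f(x)=\PP(Y>x)$, $x\in\mathbb R$, where $Y$ is nonnegative and unbounded. We write $Y\in\calL$ (long-tailed) if $f(x+1)\sim f(x)$. We write $Y\in\calS$ (subexponential) if the sum of two independent copies of $Y$ has tail asymptotic to $2f$. Recall that $\calS\subset\calL$, and that $Y\in\calL$ implies $f(x)=\rme^{-o(x)}$. The higher-order long-tailed class $\calL^\mu$, $\mu\ge1$, of Masuyama (2013a,b) is characterized by $f(x+x^{1-1/\mu})\sim f(x)$. Thus $\calL^{m/(m-1)}$ means insensitivity to shifts of size $x^{1/m}$. We use the same symbols for distributions.

\begin{defn}
Let $m\ge2$ be an integer. A tail $f$ satisfies condition $({\rm C}_m)$ if
\[
\log\frac{f(x)}{f(x+x^{1-1/m})}=o(x^{1-2/m}).
\]
It satisfies condition (O) if $f(x)=O(f(x+\sqrt x))$.
\end{defn}

Condition $({\rm C}_2)$ is square-root insensitivity, that is, membership of $\calL^2$.

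\begin{lem}\label{lem-growth}
Let $f$ be the tail of $Y$.
\begin{enumerate}
\item[\rm(i)] Under $({\rm C}_m)$, for each $\eps>0$ we have $\log\{f(x-y)/f(x)\}=o(yx^{-1/m})$ as $x\to\infty$, uniformly in $y\ge\eps x^{1-1/m}$.
\item[\rm(ii)] Under {\rm(O)}, $f(x-y)\le Kf(x)\rme^{Ky/\sqrt x}$ for $x\ge1$ and $y\ge0$.
\item[\rm(iii)] $Y\in\calL^{m/(m-1)}$ implies $({\rm C}_m)$, and $({\rm C}_m)$ implies $({\rm C}_{m+1})$. Condition $({\rm C}_m)$ is preserved by tail equivalence and by rescaling $Y$.
\end{enumerate}
\end{lem}
\begin{proof}
For $y\le x/2$, cover $[x-y,x]$ by $O(1+yx^{-1+1/m})$ intervals of length $(x/2)^{1-1/m}$. On each of them $\log f$ changes by $o(x^{1-2/m})$, which gives (i) for such $y$. Summing the case $y=x/2$ over dyadic intervals gives $-\log f(x)=o(x^{1-1/m})$, which covers $y>x/2$. The same argument, with $m=2$ and bounded changes, proves (ii). For the first claim in (iii), cover $[x,x+x^{1-1/m}]$ by $O(x^{1-2/m})$ intervals of length $x^{1/m}$. The other claims follow from the definition and (i).
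\end{proof}

\section{Main Results}\label{sec-main}

We first recall the closest earlier result for BMAP arrivals, specialized to light-tailed batches.

\begin{prop}[Masuyama 2013b, Theorem 4.2]\label{prop-old}
If $H_\rme\in\calS\cap\calL^2$, then $\ol{\vc y}(k)\sim\rho(1-\rho)^{-1}\ol H_\rme(k/\lambda)\vc\varpi$.
\end{prop}

Our first theorem requires only Assumption~\ref{assu}.

\begin{thm}\label{thm-formula}
Under Assumption~\ref{assu}, $L\in\calL$ and
\begin{equation}\label{def-U}
\ol{\vc y}(k)\sim U(k)\vc\varpi,\qquad
U(k):=(1-\rho)\sum_{n=1}^\infty\int_0^\infty p(t,k+n)\,\rmd H^{*n}(t).
\end{equation}
\end{thm}

To state the classification, let $S_n$ be the sum of $n$ service times and put
\[
X_n=\lambda S_n-n,\qquad W=\sup_{n\ge0}X_n,\qquad\nu(x)=\PP(W>x),\qquad u(x)=\PP(L>x).
\]
The variable $W/\lambda$ is the stationary waiting time of the D/GI/1 queue with arrival rate $\lambda$. In particular, $\nu$ depends only on $\lambda$ and $H$.

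\begin{defn}
The \emph{sensitivity index} is
\[
r=r(\lambda,H):=\min\{m\ge2:\nu\text{ satisfies }({\rm C}_m)\}-1,
\]
with $r=\infty$ if there is no such $m$.
\end{defn}

By Lemma~\ref{lem-growth}(iii), $\nu$ satisfies $({\rm C}_m)$ if and only if $m>r$. We mark the quantities of a second queue with the superscript $\circ$.

\begin{thm}\label{thm-main}
Consider two BMAP/GI/1 queues that satisfy Assumption~\ref{assu} and have the same service time distribution $H$. Their phase spaces may differ. Then
\[
\PP(L>k)\sim\PP(L^\circ>k)
\quad\Longleftrightarrow\quad
\kappa_m=\kappa_m^\circ\ \text{ for all integers }1\le m\le r(\lambda,H).
\]
\end{thm}

The index can also be read from the queue length distribution itself.

\begin{thm}\label{thm-index}
Under Assumption~\ref{assu}, for every integer $m\ge2$ we have $r<m$ if and only if $L\in\calL^{m/(m-1)}$. Moreover, $r=1$ if and only if $\PP(L>k)\sim\PP(W>k)$.
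\end{thm}

\begin{rem}
None of the conditions in Theorem~\ref{thm-main} is implied by the preceding ones. A compound Poisson process with batch rates $d_1,\dots,d_m>0$ has $\kappa_i=\sum_ll^id_l$. The matrix $(l^i)_{1\le i,l\le m}$ is invertible, so $\kappa_m$ can be perturbed with $\kappa_1,\dots,\kappa_{m-1}$ fixed.
\end{rem}

Proposition~\ref{prop-old} lies within the case $r=1$, as Section~\ref{sec-app} shows. We now prove the three theorems. The proofs do not identify the service times that produce a long queue. They control only the fluctuation of the arrivals that accompanies them.

\subsection{Three lemmas and the proof of Theorem~\ref{thm-formula}}

Take a stationary version of the BMAP on $\mathbb R$, independent of $(S_n)$. Let $A(t)$ be the number of arrivals in $(-t,0]$, and put $B(t)=A(t)-\lambda t$ and $B^*(t)=\sup_{s\le t}|B(s)|$. By stationarity, Lemma~\ref{lem-bmap}(i) holds with $A$ in place of $N$. The first identity below is the construction of Loynes (1962). The second is a matrix form of the formula of Bene\v{s} (1963).

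\begin{lem}\label{lem-rep}
The variable $L$ can be constructed so that, for integers $k\ge0$,
\begin{equation}\label{loynes}
\{L>k\}=\{X_n+B(S_n)\ge k\text{ for some }n\ge1\}.
\end{equation}
Furthermore,
\begin{equation}\label{benes}
\ol{\vc y}(k)=\sum_{n=1}^\infty\vc y(0)\,\EE[\vc P(S_n;k+n)].
\end{equation}
\end{lem}
\begin{proof}
Let $Z_n=A(S_n)-n=X_n+B(S_n)$, which tends to $-\infty$. Put $L_n=1+\sup_{l\ge1}(Z_{n+l}-Z_n)$. Then
\[
L_{n-1}=(L_n-1)^++A(S_n)-A(S_{n-1}),
\]
and by Loynes (1962) this is the only stationary solution of the recursion. Read in the direction of decreasing $n$, the sequence $(L_n,J(-S_n))$ is therefore the stationary version of the M/G/1-type chain of Section~\ref{sec-prelim}. Taking $L=L_0$ gives \eqref{loynes}.

The increments of $Z_n$ are integers not less than $-1$. So $n$ is the last index with $Z_n\ge k$ if and only if $Z_n=k$ and $L_n=0$. Hence $\{L>k\}$ is the disjoint union of these events over $n\ge1$. The Markov property at time $-S_n$ gives \eqref{benes}.
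\end{proof}

The next lemma takes the place of the single big jump principle. Put $\delta=(1-\rho)/5$ and $\Lambda=60/(1-\rho)$.

\begin{lem}\label{lem-walk}
As $k\to\infty$:
\begin{enumerate}
\item[\rm(i)] $\nu(k)=\rme^{-o(k)}$;
\item[\rm(ii)] $\PP(X_n\ge-\delta n\text{ for some }n\ge\Lambda k)=O(\nu(k))$;
\item[\rm(iii)] $\PP(\mathcal A_k)=o(\nu(k))$, where
\[
\mathcal A_k=\{\text{for some }n\ge\Lambda k,\ X_n\ge k-n^{2/3}\text{ and }W\le k+n^{2/3}\}.
\]
\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{app-walk}. \end{proof}

Let $t_k=(\Lambda+1)k/\lambda$. If $n<\Lambda k$ and $X_n\le k$, then $S_n\le t_k$. By Lemma~\ref{lem-bmap}(i) and \eqref{p-bound}, there is $c_1>0$ such that, for $0\le y\le k$,
\begin{equation}\label{c1}
\PP(B^*(t_k)\ge y)\le K\rme^{-c_1y^2/k},\qquad
p(t,j)\le K\rme^{-c_1y^2/k}\ \text{ if }j\le(\Lambda+1)k,\ x\ge y .
\end{equation}
For $0\le s\le k$ define
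\[
\Gamma(k,s)=\EE\big[\exp\{-c_1\max(k-W,s)^2/k\}\big].
\]
Since $B$ and $(X_n)$ are independent,
\begin{equation}\label{early}
\PP\big(W\le k-s,\ X_n+B(S_n)\ge k\text{ for some }n<\Lambda k\big)\le K\Gamma(k,s).
\end{equation}

\begin{lem}\label{lem-bounds}
Let $f$ be either $\nu$ or $u$.
\begin{enumerate}
\item[\rm(i)] $\nu(k-R\sqrt k)\le K_Ru(k)$ for each $R\ge0$. In particular $\nu\le Ku$.
\item[\rm(ii)] If $f$ satisfies $({\rm C}_m)$ with $m\ge3$, then $\Gamma(k,\eps k^{1-1/m})=o(f(k)/k)$ for each $\eps>0$. If $f$ satisfies {\rm(O)}, then $\limsup_k\Gamma(k,R\sqrt k)/f(k)\to0$ as $R\to\infty$.
\item[\rm(iii)] If $u$ satisfies $({\rm C}_m)$ with $m\ge3$, or {\rm(O)}, then $\nu$ satisfies the same condition.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $k$ be large. At the first $n$ with $X_n>k-R\sqrt k$ we have $S_n\ge k/(2\lambda)$. By the central limit theorem, $B(S_n)\ge R\sqrt k$ then has conditional probability at least $c_R$. Now use \eqref{loynes}. Bounded $k$ only affect the constant.

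(ii) With $y_l=s+l\sqrt k$, part (i) gives
\[
\Gamma(k,s)\le K\sum_{l\ge0}f(k-y_l-\sqrt k)\,\rme^{-c_1y_l^2/k}.
\]
For $s=\eps k^{1-1/m}$ we have $y_l^2/k\ge\eps y_lk^{-1/m}$. By Lemma~\ref{lem-growth}(i), for large $k$ every term is at most $f(k)\rme^{-c_1y_l^2/(2k)}$, and the first claim follows. For $s=R\sqrt k$, Lemma~\ref{lem-growth}(ii) bounds the $l$th term by $Kf(k)\exp\{K(R+l+1)-c_1(R+l)^2\}$.

(iii) If $X_n<-\delta n$ and $X_n+B(S_n)\ge k$, then $B^*(n/\lambda)\ge\delta n$. The latter event has probability at most $K\rme^{-cn}$. Sum this over $n\ge\Lambda k$, and use \eqref{loynes}, \eqref{early} and Lemma~\ref{lem-walk}(i),(ii). We obtain
\[
u(k)\le K\nu(k-s)+K\Gamma(k,s),\qquad0\le s\le k .
\]
Take $s=k^{1-1/m}$ in the first case, and $s=R\sqrt k$ with $R$ large in the second. By (ii), for large $k$ the last term is at most $u(k)/2$. Thus $c\,\nu(k)\le u(k)\le K\nu(k-s)$. Together with Lemma~\ref{lem-growth}(i),(ii) for $u$, these inequalities transfer the condition to $\nu$. In the first case the constants are harmless because $x^{1-2/m}\to\infty$.
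\end{proof}

In the $n$th terms of \eqref{def-U} and \eqref{benes} we have
\[
t=S_n,\qquad j=k+n,\qquad x=k-X_n .
\]

\begin{proof}[Proof of Theorem~\ref{thm-formula}]
Let $\vc a(k)=d^{-1}\sum_{l=0}^{d-1}\ol{\vc y}(k+l)$, and expand it by \eqref{benes}. Fix $\eps\in(0,\eta/2)$. By Lemma~\ref{lem-bmap}(i) and \eqref{p-bound}, the region $|x|>\eps j$ contributes $O(\rme^{-c_\eps k})$ to both $\vc a(k)$ and $U(k)$. This is negligible, since $\vc a(k)\vc e\ge c\,\nu(k+d)=\rme^{-o(k)}$. On the region $|x|\le\eps j$ apply Lemma~\ref{lem-bmap}(ii) and $\vc y(0)\vc e=1-\rho$. Letting $\eps\downarrow0$ gives $\vc a(k)\sim U(k)\vc\varpi$.

On the same region, \eqref{p-shift} with $s=1$ gives $\liminf U(k+1)/U(k)\ge\rme^{-K\eps}$. As $\vc a(k)$ is nonincreasing, $U(k+1)\sim U(k)$. The theorem follows from $\vc a(k)\le\ol{\vc y}(k)\le\vc a(k-d+1)$.
\end{proof}

\subsection{Cumulants of order three and higher}

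Let $\Pi_k$ be the probability measure on pairs $(n,t)$ proportional to $p(t,k+n)\rmd H^{*n}(t)$. The preceding proof shows that
\begin{equation}\label{window}
\Pi_k(|x|>\eps j)\to0\qquad\text{for every }\eps>0 .
\end{equation}
For a given $m\ge2$, put $\Delta=x/j^{1-1/m}$.

Suppose that the cumulant rates of two BMAPs first differ at order $m\ge2$, with $\kappa^\circ_m>\kappa_m$. Use the same $\theta_0$ for both. For $a$ near $\lambda$, let $\theta$ and $\theta^\circ$ be the maximizers in \eqref{def-p}. Both have the sign and the order of magnitude of $a-\lambda$, and
\[
(\kappa^\circ-\kappa)(\theta^\circ)\le I(a)-I^\circ(a)\le(\kappa^\circ-\kappa)(\theta).
\]
Hence, for $|x|\le\eta j$,
\begin{equation}\label{ratio}
\frac{p^\circ(t,j)}{p(t,j)}=\Big(\frac v{v^\circ}\Big)^{1/2}\rme^{G},\qquad
|G|\le K|\Delta|^m,\qquad G\ge c\Delta^m\ \text{ if }\Delta\ge0\text{ or }m=2 .
\end{equation}

\begin{lem}\label{lem-high}
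For $m\ge3$ the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\nu$ satisfies $({\rm C}_m)$;
\item[\rm(b)] $\Pi_k(|\Delta|>\eps)\to0$ for every $\eps>0$;
\item[\rm(c)] $L\in\calL^{m/(m-1)}$.
\end{enumerate}
If the cumulant rates of two queues first differ at order $m$, then $u(k)\sim u^\circ(k)$ if and only if {\rm(a)} holds.
\end{lem}
\begin{proof}
On $|\Delta|>\eps$, \eqref{p-bound} gives $p(t,j)\le K\exp\{-c_\eps(k+n)^{1-2/m}\}$. The sum of these bounds over $n$ tends to zero. The event $\Delta<-\eps$ forces $X_n>k$, which has probability at most $\nu(k)\le KU(k)$. So we always have
\begin{equation}\label{negative}
\Pi_k(\Delta<-\eps)\to0 .
\end{equation}

(a)$\Rightarrow$(b). Split the region $\Delta>\eps$ into three parts. The part where $n\ge\Lambda k$ and $X_n\ge-\delta n$ is negligible by the argument just given and Lemma~\ref{lem-walk}(ii). The part where $n\ge\Lambda k$ and $X_n<-\delta n$ has $x>\delta j$, and is negligible by \eqref{window}. In the part where $n<\Lambda k$, we have $x\ge\max(k-W,\eps k^{1-1/m})$. By \eqref{c1} and Lemma~\ref{lem-bounds}(ii), its contribution to $U(k)$ is at most $Kk\,\Gamma(k,\eps k^{1-1/m})=o(\nu(k))$.

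(b)$\Rightarrow$(c). Let $s=\lceil k^{1/m}\rceil$. On $|\Delta|\le\eps$, the right side of \eqref{p-shift} is at most $K\eps+o(1)$, because $j\ge k$ and $m\ge3$. Thus $\liminf U(k+s)/U(k)\ge\rme^{-K\eps}$. Let $\eps\downarrow0$ and use Theorem~\ref{thm-formula}.

(c)$\Rightarrow$(a). This follows from Lemmas~\ref{lem-growth}(iii) and \ref{lem-bounds}(iii).

Now consider two queues, labelled so that $\kappa_m^\circ>\kappa_m$. They have the same $\lambda$, $v$ and $\nu$. Under (a), both satisfy (b). Then \eqref{ratio} on $|\Delta|\le\eps$, with $\eps\downarrow0$, gives $U\sim U^\circ$.

Conversely, let $\eps,\eps'>0$. Within $|x|\le\eta j$, the ratio $p^\circ/p$ is at least $\rme^{-K\eps'^m}$ on $\Delta\ge-\eps'$ and at least $\rme^{c\eps^m}$ on $\Delta>\eps$. By \eqref{window} and \eqref{negative},
\[
\frac{U^\circ(k)}{U(k)}\ge\rme^{-K\eps'^m}+(\rme^{c\eps^m}-1)\,\Pi_k(\Delta>\eps)-o(1).
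\]
If $U\sim U^\circ$, letting $\eps'\downarrow0$ gives (b).
\end{proof}

\subsection{The variance rate}

For $m=2$ the fluctuations that matter are those of the central limit theorem, and fluctuations of opposite signs could cancel. We rule this out by a Tauberian argument. Let $n^*$ be the first index with $X_{n^*}=W$, and put
\[
T=S_{n^*}=(W+n^*)/\lambda .
\]

\begin{lem}\label{lem-gauss}
Let $\mathcal W=\{k-R\sqrt k<W\le k+R\sqrt k\}$. If $\nu$ satisfies {\rm(O)}, then
\[
\lim_{R\to\infty}\limsup_{k\to\infty}\frac1{\nu(k)}
\left|u(k)-\nu(k+R\sqrt k)-\EE\Big[\ol\Phi\Big(\frac{k-W}{\sqrt{vT}}\Big);\mathcal W\Big]\right|=0 .
\]
\end{lem}
\begin{proof} See Appendix~\ref{app-gauss}. \end{proof}

\begin{lem}\label{lem-two}
The following are equivalent: {\rm(a)} $\nu$ satisfies $({\rm C}_2)$; {\rm(b)} $u(k)\sim\nu(k)$; {\rm(c)} $\limsup u(k)/\nu(k)\le1$; {\rm(d)} $L\in\calL^2$. For any second queue with $\lambda^\circ=\lambda$ and $v^\circ\ne v$, they are also equivalent to {\rm(e)} $u(k)\sim u^\circ(k)$.
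\end{lem}
\begin{proof}
Under (a) we have $\PP(\mathcal W)=o(\nu(k))$, so Lemma~\ref{lem-gauss} gives (b) for every BMAP of rate $\lambda$. Then (c), (d) and (e) follow. It remains to deduce (a) from each of (c), (d) and (e). In case (e) we may assume $v^\circ>v$.

\emph{Step 1: $\nu$ satisfies {\rm(O)}.} Under (c) this follows from Lemma~\ref{lem-bounds}(i), and under (d) from Lemma~\ref{lem-bounds}(iii). Under (e), \eqref{ratio} shows that the $\Pi_k$-integral of $\rme^{c\Delta^2}$ over $|x|\le\eta j$ is bounded. With \eqref{window}, this gives $R$ such that $\Pi_k(|\Delta|\le R)\ge1/2$ for large $k$. By \eqref{p-shift}, $U(k+\lceil\sqrt k\rceil)\ge cU(k)$. Hence $u$ satisfies (O), and so does $\nu$.

\emph{Step 2: local limits.} Let $\mu_k$ be the law of $((W-k)/\sqrt k,\,T/k)$ divided by $\nu(k)$, and denote its coordinates by $(y,z)$. By Lemma~\ref{lem-growth}(ii),
\begin{equation}\label{mu-growth}
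\mu_k(y>-R)\le K\rme^{KR},\qquad R\ge0 .
\end{equation}
Every sequence of integers $k\to\infty$ therefore has a subsequence along which two limits exist. The measures $\mu_k$ converge vaguely on $\mathbb R\times[0,\infty)$ to a measure $\mu$ satisfying \eqref{mu-growth}. The functions $\nu(k+s\sqrt k)/\nu(k)$ converge to a nonincreasing function $g_0(s)$ at its continuity points.

We have $T\ge W/\lambda$. For large $k$, the event $|W-k|\le R\sqrt k$, $T>(\Lambda+2)k/\lambda$ implies $\mathcal A_k$, with $n=n^*$. So by Lemma~\ref{lem-walk}(iii), no mass with bounded $y$ escapes to $z=\infty$, and $\mu$ is concentrated on $1/\lambda\le z\le(\Lambda+2)/\lambda$. It follows that $g_0(s)=g_0(\infty)+\mu(y>s)$ for all but countably many $s$. Apply Lemma~\ref{lem-gauss} at level $\lfloor k+s\sqrt k\rfloor$, and let $R\to\infty$ through values for which $s\pm R$ are continuity points. Along the subsequence, for every real $s$,
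\[
\frac{u(k+s\sqrt k)}{\nu(k)}\to g_v(s):=g_0(\infty)+\int\ol\Phi\Big(\frac{s-y}{\sqrt{vz}}\Big)\mu(\rmd y,\rmd z).
\]
The same holds for $u^\circ$, with the same $\mu$ and with $v^\circ$ in place of $v$.

\emph{Step 3: $\mu=0$.} Under (d), $g_v$ is constant. It would be strictly decreasing if $\mu\ne0$. For the other two cases, let $0\le v_1<v_2$ and let $\zeta$ be standard normal. By Fubini's theorem,
\begin{equation}\label{tauber}
\int_0^\infty\{g_{v_2}(s)-g_{v_1}(s)\}\rmd s
=\int\big\{\EE(y+\sqrt{v_2z}\,\zeta)^+-\EE(y+\sqrt{v_1z}\,\zeta)^+\big\}\mu(\rmd y,\rmd z).
\end{equation}
The interchange is justified by \eqref{mu-growth}, because the $s$-integral of the absolute difference of the two kernels is $O(1)$ for $y\ge0$ and $O(\rme^{-cy^2})$ for $y<0$. The integrand on the right of \eqref{tauber} is strictly positive. The left side is nonpositive for $(v_1,v_2)=(0,v)$ under (c), and for $(v_1,v_2)=(v,v^\circ)$ under (e). Hence $\mu=0$.

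Every subsequential limit vanishes, so $\PP(|W-k|\le2\sqrt k)=o(\nu(k))$. This gives (a).
\end{proof}

\subsection{The arrival rate and the proofs of Theorems~\ref{thm-main} and \ref{thm-index}}

\begin{lem}\label{lem-one}
If $\lambda<\lambda^\circ$, then $\liminf u^\circ(k)/u(k)\ge\lambda^\circ/\lambda$.
\end{lem}
\begin{proof}
Construct both queues as in Lemma~\ref{lem-rep} with the same $(S_n)$. If $L>k\ge L^\circ$, then $A(S_n)\ge k+n>A^\circ(S_n)$ for some $n$. So either $A(k/(2\lambda))\ge k$, or $A(t)>A^\circ(t)$ for some $t\ge k/(2\lambda)$. Lemma~\ref{lem-bmap}(i), applied on dyadic time intervals, bounds both probabilities by $K\rme^{-ck}$. Since $u(k)=\rme^{-o(k)}$, we get $\liminf u^\circ/u\ge1$.

Insert two queues with Poisson arrivals of rates $\lambda_1,\lambda_2$, where $\lambda<\lambda_1<\lambda_2<\lambda^\circ$. By the first paragraph it suffices to show that the ratio of their tails is at least $\lambda_2/\lambda_1$. For Poisson arrivals, let $q_n$ be the probability of at least $k\ge1$ arrivals during the sum of $n$ independent $H_\rme$-distributed times. The Pollaczek--Khinchine formula gives
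\[
\PP(L>k)=(1-\rho)\sum_{n\ge0}\rho^nq_n=\sum_{n\ge1}\rho^n(q_n-q_{n-1}).
\]
First raise the rate in $q_n$ from $\lambda_1$ to $\lambda_2$, with $\rho$ fixed. This increases the first series. Then raise $\rho$ from $\lambda_1h$ to $\lambda_2h$. Since $q_n\ge q_{n-1}$, this multiplies the second series by at least $\lambda_2/\lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm-main} and \ref{thm-index}]
If all cumulant rates agree, then $\kappa=\kappa^\circ$ near zero. Hence $U=U^\circ$, and Theorem~\ref{thm-formula} gives equivalence. Otherwise, let $m$ be the first order at which they differ. If $m=1$, the tails are not equivalent, by Lemma~\ref{lem-one}. If $m\ge2$, Lemmas~\ref{lem-high} and \ref{lem-two} show that they are equivalent if and only if $\nu$ satisfies $({\rm C}_m)$, that is, if and only if $m>r$. This proves Theorem~\ref{thm-main}. Theorem~\ref{thm-index} is contained in the same two lemmas.
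\end{proof}

\section{Applications}\label{sec-app}

\subsection{Service times without regularity}

A lower bound on $\ol H$ is enough to bound the index.

\begin{coro}\label{coro-rough}
Suppose that Assumption~\ref{assu} holds and that $\ol H(x)=\exp\{-o(x^{1-2/m})\}$ for an integer $m\ge3$. Then $r\le m-1$. In particular, if $\ol H(x)=\exp\{-o(x^{1/3})\}$, then any two BMAPs satisfying Assumption~\ref{assu} with the same $\lambda$ and $v$ give asymptotically equal queue length tails.
\end{coro}
\begin{proof}
We have $\nu(x)\ge\PP(X_1>x)=\ol H((x+1)/\lambda)$. So $-\log\nu(x)=o(x^{1-2/m})$, which implies $({\rm C}_m)$.
\end{proof}

For example, let the service time equal $s_n=2^{3^n}$ with probability proportional to $s_n^{-2}$. Then $\ol H_\rme(s_n-1)\ge cs_n^{-2}$ and $\ol H_\rme(s_n)=O(s_n^{-3})$, so $H_\rme$ is not even long-tailed. Still, $\ol H(x)\ge cx^{-6}$ for $x\ge1$. Hence $r\le2$ and $L\in\calL^{3/2}$.

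\subsection{Subexponential equilibrium service times}

Let $V(x)=\rho(1-\rho)^{-1}\ol H_\rme(x/\lambda)$. We use the following known facts about the maximum of a random walk.

\begin{prop}[Veraverbeke 1977; Korshunov 1997; see Foss, Korshunov and Zachary 2013, Chapter 5]\label{prop-rw}
Suppose $H_\rme\in\calL$. Then $\liminf\nu(x)/V(x)\ge1$, and $\nu(x)\sim V(x)$ if and only if $H_\rme\in\calS$.
\end{prop}

\begin{coro}\label{coro-index}
If Assumption~\ref{assu} holds and $H_\rme\in\calS$, then
\[
r=\min\{m\ge2:\ol H_\rme\text{ satisfies }({\rm C}_m)\}-1 ,
\]
which does not depend on $\lambda$.
\end{coro}
\begin{proof}
Combine Proposition~\ref{prop-rw} with Lemma~\ref{lem-growth}(iii).
\end{proof}

The following examples all have $H_\rme\in\calS$ (Goldie and Kl\"uppelberg 1998). Pareto service times with finite mean and lognormal service times have $r=1$. If $\ol H(x)=\exp(-x^\beta)$ with $0<\beta<1$, then
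\[
-\log\ol H_\rme(x)=x^\beta-(1-\beta)\log x+\text{const}+o(1).
\]
Here $({\rm C}_m)$ holds if and only if $\beta<1-1/m$, so $r=\lfloor1/(1-\beta)\rfloor$. If $\ol H(x)=\exp(-x/\log x)$ for large $x$, then $r=\infty$, since $({\rm C}_m)$ would force $-\log\ol H_\rme(x)=o(x^{1-1/m})$. Thus every value of the index occurs.

Next we prove the converse of Proposition~\ref{prop-old}.

\begin{coro}\label{coro-converse}
Under Assumption~\ref{assu}, formula \eqref{classical} holds if and only if $H_\rme\in\calS\cap\calL^2$.
\end{coro}
\begin{proof}
Sufficiency is Proposition~\ref{prop-old}. Suppose $u(k)\sim V(k)$. Then $H_\rme\in\calL$ by Theorem~\ref{thm-formula}, and so $\limsup u/\nu\le1$ by Proposition~\ref{prop-rw}. Lemma~\ref{lem-two} gives $W\in\calL^2$ and $\nu\sim u\sim V$. Hence $H_\rme\in\calL^2$, and $H_\rme\in\calS$ by Proposition~\ref{prop-rw}.
\end{proof}

Finally we give the formula that replaces \eqref{classical} throughout the subexponential class. Put
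\[
w(t,j)={\rm sgn}(j-\lambda t)\sqrt{2tI(j/t)} .
\]

\begin{thm}\label{thm-subexp}
If Assumption~\ref{assu} holds and $H_\rme\in\calS$, then $L\in\calS$ and
\[
\ol{\vc y}(k)\sim\frac\rho{1-\rho}\,\Psi(k)\,\vc\varpi,\qquad
\Psi(k):=\int_0^\infty\ol\Phi(w(t,k))\,\rmd H_\rme(t).
\]
\end{thm}
\begin{proof}
For small $\eps>0$ we claim that, uniformly in $t$ as $k\to\infty$,
\begin{equation}\label{cramer}
\sum_{l>k}\vc P(t;l)=\ol\Phi(w(t,k))\{\vc e\vc\varpi+O(\eps)+o(1)\}+O(\rme^{-c_\eps k}).
\end{equation}
If $k/t>\lambda+\eps$, the sum and $\ol\Phi(w(t,k))$ are both exponentially small in $k$. If $k/t<\lambda-\eps$, they are exponentially close to $\vc e\vc\varpi$ and to $1$, respectively. Otherwise, sum Lemma~\ref{lem-bmap}(ii) over blocks of $d$ integers in $(k,(\lambda+2\eps)t]$. The remainder is exponentially small, and by \eqref{p-shift} the sum may be replaced by an integral. In this range $\partial w/\partial j=(vt)^{-1/2}(1+O(\eps))$, so the substitution $j\mapsto w$ gives \eqref{cramer}.

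We have $\Psi(k)\ge\ol H_\rme(k/\lambda)/2=\rme^{-o(k)}$. Integrating \eqref{cramer} therefore gives
\begin{equation}\label{Pe}
\ol{\vc P}_\rme(k)\sim\vc e\vc\varpi\,\Psi(k).
\end{equation}
For $|k/t-\lambda|\le\eps$, replacing $k$ by $k+1$ changes $\ol\Phi(w(t,k))$ by a factor $1+O(\eps)+o(1)$. For other $t$ the change is exponentially small. Hence $\Psi(k+1)\sim\Psi(k)$.

Start the BMAP from $\vc\varpi$. Let $T_1,T_2$ have distribution $H_\rme$, independently of each other and of the BMAP, and put $Y=N(T_1)$. Then $\PP(Y>k)\sim\Psi(k)$. We show that $Y\in\calS$. The time $\tau_k=\inf\{t:N(t)>k\}$ exceeds $k/(2\lambda)$ except with exponentially small probability. Since $H_\rme\in\calS$,
\[
\sum_{l\ge0}\vc\varpi\vc P_\rme(l)\ol{\vc P}_\rme(k-l)\vc e=\PP(T_1+T_2\ge\tau_k)\sim2\PP(T_1\ge\tau_k)\sim2\Psi(k).
\]
For fixed $b$, the terms with $l>k-b$ sum to $(1+o(1))\Psi(k)$. The same is true in the series $\sum_l\PP(Y=l)\PP(Y>k-l)$. By \eqref{Pe}, the remaining terms of the two series have ratios uniformly close to one when $b$ is large. So the second series is also asymptotic to $2\Psi(k)$, and $Y\in\calS$.

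We finish with three results from Masuyama (2013b). Lemma 4.1 there states that $\ol{\vc P}(k)\vc e=h\sum_{l=0}^k\vc P_\rme(l)\ol{\vc D}(k-l)\vc e$. Proposition 2.4 there concerns nonnegative matrix sequences with finite sums $\vc M,\vc N$ whose tails, divided by a common subexponential tail, have limits $\widetilde{\vc M},\widetilde{\vc N}$. It states that the corresponding limit for their convolution is $\widetilde{\vc M}\vc N+\vc M\widetilde{\vc N}$. As $\ol{\vc D}(k)$ decays exponentially, these facts and \eqref{Pe} give
\[
\sum_{l>k}\ol{\vc P}(l)\vc e\sim\vc c\,\PP(Y>k),\qquad\vc c=\rho\vc e .
\]
Corollary 4.1 there states that such a relation, with $Y\in\calS$ and a nonzero vector $\vc c\ge\vc0$, implies $\ol{\vc y}(k)\sim(1-\rho)^{-1}(\vc\varpi\vc c)\,\vc\varpi\,\PP(Y>k)$. This is the asserted formula, and $L\in\calS$ by tail equivalence.
\end{proof}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem-bmap}}\label{app-bmap}

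(i) The central limit theorem is the usual one for cumulative processes. Put $\vc F(s)=\vc C+\widehat{\vc D}(\rme^s)$. For small real $\theta$, the right Perron vector $\vc g$ of $\vc F(\theta)$ can be chosen with entries uniformly bounded above and away from zero. The process $\rme^{\theta N(t)-\kappa(\theta)t}g_{J(t)}$ is a martingale, and $\kappa(\theta)\le\lambda\theta+K\theta^2$. Doob's inequality, applied for $\pm\theta$, bounds the probability in question by $K\exp\{-\theta y+K\theta^2t\}$. Take $\theta=cy/(t+y)$.

(ii) Let $d$ be the greatest common divisor of the numbers of arrivals along closed paths of the phase process. For real $\omega$, all eigenvalues of $\vc F(\rmi\omega)$ have nonpositive real part. Suppose that $\vc F(\rmi\omega)\vc g=\rmi\beta\vc g$ with $\beta$ real and $\vc g\neq\vc 0$. Then
\[
\EE[\rme^{\rmi\omega N(t)}g_{J(t)}\mid J(0)=i]=\rme^{\rmi\beta t}g_i .
\]
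Choosing $i$ with $|g_i|$ maximal shows that $|g_i|$ is constant. Hence $\rme^{\rmi\omega N(t)}g_{J(t)}=\rme^{\rmi\beta t}g_{J(0)}$ almost surely. Paths without transitions give $\beta=0$, and closed paths then give $\rme^{\rmi\omega d}=1$. Conversely, the number of arrivals along a path is determined modulo $d$ by its endpoints. So if $\rme^{\rmi\omega_0d}=1$, then $\vc F(s+\rmi\omega_0)$ is conjugate to $\vc F(s)$ by a fixed diagonal unitary matrix.

Choose $\theta$ with $\kappa'(\theta)=j/t$, so that $\theta=O(|x|/j)$. Let $\chi(s)=d^{-1}\sum_{l=0}^{d-1}\rme^{-ls}$. By Cauchy's formula, the matrix to be estimated equals
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\rme^{t\vc F(\theta+\rmi\omega)}\rme^{-j(\theta+\rmi\omega)}\chi(\theta+\rmi\omega)\rmd\omega .
\]
Outside fixed small neighborhoods of the points $\omega_0$, compactness gives $\|\rme^{t\vc F(\theta+\rmi\omega)}\|\le K\rme^{t\kappa(\theta)-ct}$ if $\eta$ is small. Near $s=0$ we have $\rme^{t\vc F(s)}=\rme^{t\kappa(s)}\{\vc e\vc\varpi+O(|s|)\}+O(\rme^{-ct})$. Moreover,
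\[
\kappa(\theta+\rmi\omega)=\kappa(\theta)+\rmi\omega j/t-\kappa''(\theta)\omega^2/2+O(|\omega|^3).
\]
By Laplace's method, the neighborhood of zero contributes
\[
(2\pi\kappa''(\theta)t)^{-1/2}\rme^{-tI(j/t)}\{\vc e\vc\varpi+O(|\theta|+t^{-1/2})\}.
\]
Near any other $\omega_0$ we have $\chi(\theta+\rmi\omega)=O(|\theta|+|\omega-\omega_0|)$. By the conjugacy, that neighborhood contributes only to the error term. Finally, $\kappa''(\theta)t=(vj/\lambda)(1+O(|x|/j))$. \qed

\subsection{Proof of Lemma~\ref{lem-walk}}\label{app-walk}

We truncate the increments, as in Fuk and Nagaev (1971). The Lundberg exponent of the truncated walk then gives both an upper bound for late deviations and a lower bound for $\nu$.

Let $\xi_n=X_n-X_{n-1}\ge-1$, with distribution $F$ and mean $-a$, where $a=1-\rho$. For large $b$, let $X'_n$ be the walk with increments $\xi'_n=\min(\xi_n,b)$. Its mean increment $-a'$ satisfies $a'\ge a$. There is a unique $\gamma=\gamma(b)>0$ with $\EE\rme^{\gamma\xi'_1}=1$. Since $F$ is heavy-tailed, $\gamma(b)\to0$ as $b\to\infty$. Stop the martingale $\rme^{\gamma X'_n}$ when $X'_n$ first exceeds $y\ge0$. The overshoot is at most $b$, and $X'_n\le X_n$. Therefore
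\begin{equation}\label{lundberg}
\nu(y)\ge\rme^{-\gamma(y+b)} .
\end{equation}
Letting $y\to\infty$ and then $b\to\infty$ proves (i).

Let $\psi(z)=\rme^z-1-z$. Then $\EE\psi(\gamma\xi'_1)=\gamma a'$, and $\psi(z)/z^2$ is nondecreasing on $\mathbb R$. Hence $\gamma a\le b^{-2}\psi(\gamma b)\EE[\xi_1'^2]$. As $\psi(z)\le z\rme^z$ for $z\ge0$, we get
\begin{equation}\label{gamma}
\rme^{-\gamma b}\le\EE[\min(\xi_1,b)^2]/(ab).
\end{equation}
Also, $\psi(z/2)\le\psi(z)/4$ for $z\ge0$, and $\psi(z/2)\le\gamma^2/8$ for $-\gamma\le z<0$. Thus, for large $b$,
\[
\EE\rme^{\gamma\xi'_1/2}\le1-\frac{\gamma a'}2+\frac{\gamma a'}4+\frac{\gamma^2}8\le\rme^{-\gamma\delta}.
\]
So $\exp\{\gamma X'_n/2+\gamma\delta n\}$ is a supermartingale. If $X'_n\ge-\delta n$ for some $n\ge\Lambda b/2$, it reaches $\rme^{\gamma\delta\Lambda b/4}=\rme^{3\gamma b}$. Let $\mathcal E(b)$ be the event that $X_n\ge-\delta n$ and $\max_{l\le n}\xi_l\le b$ for some $n\ge\Lambda b/2$. By the maximal inequality, \eqref{lundberg} with $y=b$, and \eqref{gamma},
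\[
\PP(\mathcal E(b))\le\rme^{-3\gamma b}\le\nu(b)\,\EE[\min(\xi_1,b)^2]/(ab).
\]
Put $b_i=2^{i+1}k$ for $i\ge0$. The sum $\sum_i\min(\xi_1,b_i)^2/b_i$ is at most $K(1+|\xi_1|)$ and tends to zero as $k\to\infty$. Dominated convergence gives
\begin{equation}\label{small-jumps}
\sum_i\PP(\mathcal E(b_i))=o(\nu(k)).
\end{equation}
Since $X_n\ge-n$, each of the independent events $\xi_{n+1}>k+n$ implies $W>k$. Hence, for large $k$,
\begin{equation}\label{big-jumps}
\sum_ib_i\ol F(b_i)\le2\int_k^\infty\ol F(y)\rmd y\le2\sum_{n\ge0}\ol F(k+n)\le4\nu(k).
\end{equation}

The blocks $\Lambda b_i/2\le n<\Lambda b_i$ cover all $n\ge\Lambda k$. If $X_n\ge-\delta n$ for some $n$ in block $i$, then either $\mathcal E(b_i)$ occurs or $\xi_l>b_i$ for some $l\le n$. The second alternative has probability at most $\Lambda b_i\ol F(b_i)$. So \eqref{small-jumps} and \eqref{big-jumps} prove (ii).

For (iii), suppose that $\mathcal A_k$ occurs with $n$ in block $i$ and that $\mathcal E(b_i)$ does not occur. For large $k$ we have $X_n\ge-\delta n$, so $\xi_l>b_i$ for some $l\le n$. Put $W_l=\sup_{n'\ge l}(X_{n'}-X_l)$. Then $X_n\le X_l+W_l\le W$, and so
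\[
|X_{l-1}+\xi_l+W_l-k|\le(\Lambda b_i)^{2/3}.
\]
The pair $(\xi_l,W_l)$ is independent of $X_{l-1}$, and its law does not depend on $l$. The expected number of visits of the transient walk $(X_n)$ to any interval of length $\ell\ge1$ is at most $K\ell$. Summing over $l$, we see that this case has probability at most $Kb_i^{2/3}\ol F(b_i)$. By \eqref{big-jumps}, the sum over $i$ is $O(k^{-1/3}\nu(k))$. With \eqref{small-jumps}, this proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem-gauss}}\label{app-gauss}

Fix $R\ge1$ and let $k$ be large. Call $n\ge1$ \emph{successful} if $X_n+B(S_n)\ge k$. By \eqref{loynes}, $L>k$ means that some index is successful. By Lemma~\ref{lem-walk}(iii), we may work off the event $\mathcal A_k$, which depends only on the walk.

\emph{The case $W>k+R\sqrt k$.} If $n^*$ is not successful, then $B(T)<k-W$. Lemma~\ref{lem-bmap}(i) gives $\EE[B(t)^2]\le K(t+1)$. So, given the walk, this has probability at most $K(W+n^*)/(W-k)^2$. If $n^*<\Lambda k$, the bound is at most $K/R^2+o(1)$. Otherwise $W-k>(n^*)^{2/3}$ off $\mathcal A_k$, and the bound is $O((W-k)^{-1/2})=o(1)$. Hence
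\begin{equation}\label{g1}
\PP(L\le k,\ W>k+R\sqrt k)\le\{K/R^2+o(1)\}\nu(k).
\end{equation}

\emph{Late indices when $W\le k+R\sqrt k$.} Off $\mathcal A_k$, every $n\ge\Lambda k$ has $X_n<k-n^{2/3}$, and therefore $S_n\le2n/\lambda$. Success of $n$ requires $B(S_n)>n^{2/3}$. If $X_n<-\delta n$, it requires $B(S_n)>\delta n$. By independence and Lemmas~\ref{lem-bmap}(i) and \ref{lem-walk}(i),(ii), the probability that such an index is successful is at most
\begin{equation}\label{g2}
\sum_{n\ge\Lambda k}K\{\nu(k)\rme^{-cn^{1/3}}+\rme^{-cn}\}=o(\nu(k)).
\end{equation}

\emph{The case $W\le k-R\sqrt k$.} By \eqref{early} and \eqref{g2},
\begin{equation}\label{g3}
\PP(L>k,\ W\le k-R\sqrt k)\le K\Gamma(k,R\sqrt k)+o(\nu(k)).
\end{equation}

\emph{The event $\mathcal W$.} By (O), $\PP(\mathcal W)\le K_R\nu(k)$. Fix $R'>R$. Call $n$ \emph{high} if $X_n>k-R'\sqrt k$, and let $\tau$ be the first high index. On $\mathcal W$ we have $X_\tau\le k+R\sqrt k$. By the strong Markov property, the strong law of large numbers and (O),
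\[
\PP(\mathcal W,\text{ some }n>\tau+k^{3/4}\text{ is high})
\le\nu(k-R'\sqrt k)\,\PP\Big(\sup_{l>k^{3/4}}X_l>-(R+R')\sqrt k\Big)=o(\nu(k)).
\]
Fix a path of the walk in $\mathcal W$ that lies outside this event and outside $\mathcal A_k$. Then $n^*<\Lambda k$, so $ck\le T\le Kk$. Since $n^*$ is high and $\lambda S_n=X_n+n$, every high $n$ satisfies $|S_n-T|=O(k^{3/4})$. By Lemma~\ref{lem-bmap}(i) and stationarity, with conditional probability $1-o(1)$ we have $|B(S_n)-B(T)|\le k^{2/5}$ for all high $n$. An index $n<\Lambda k$ that is not high can be successful only if $B^*(t_k)\ge R'\sqrt k$.

The conditional probability that some $n<\Lambda k$ is successful thus lies between
\[
\PP(B(T)\ge k-W)\quad\text{and}\quad\PP(B(T)\ge k-W-k^{2/5})+K\rme^{-c_1R'^2}+o(1),
\]
where $W$ and $T$ are held fixed. By the central limit theorem, both probabilities involving $B(T)$ equal $\ol\Phi((k-W)/\sqrt{vT})+o(1)$, uniformly over these paths. Integrate over the walk, use \eqref{g2}, and let $R'\to\infty$. We obtain
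\begin{equation}\label{g4}
\PP(L>k,\ \mathcal W)=\EE\Big[\ol\Phi\Big(\frac{k-W}{\sqrt{vT}}\Big);\mathcal W\Big]+o(\nu(k)).
\end{equation}
The lemma follows from \eqref{g1}, \eqref{g3}, \eqref{g4} and Lemma~\ref{lem-bounds}(ii). \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Asmussen, S., Kl\"uppelberg, C., and Sigman, K. (1999). Sampling at subexponential times, with queueing applications. \emph{Stochastic Processes and their Applications}, 79, 265--286.
\item Bene\v{s}, V. E. (1963). \emph{General Stochastic Processes in the Theory of Queues}. Addison-Wesley.
\item Foss, S., and Korshunov, D. (2000). Sampling at a random time with a heavy-tailed distribution. \emph{Markov Processes and Related Fields}, 6, 543--568.
\item Foss, S., Korshunov, D., and Zachary, S. (2013). \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed. Springer.
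\item Fuk, D. Kh., and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory of Probability and its Applications}, 16, 643--660.
\item Goldie, C. M., and Kl\"uppelberg, C. (1998). Subexponential distributions. In \emph{A Practical Guide to Heavy Tails}, 435--459. Birkh\"auser.
\item Jelenkovi\'c, P., Mom\v{c}ilovi\'c, P., and Zwart, B. (2004). Reduced load equivalence under subexponentiality. \emph{Queueing Systems}, 46, 97--112.
\item Korshunov, D. (1997). On distribution tail of the maximum of a random walk. \emph{Stochastic Processes and their Applications}, 72, 97--103.
\item Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. \emph{Proceedings of the Cambridge Philosophical Society}, 58, 497--520.
\item Lucantoni, D. M. (1991). New results on the single server queue with a batch Markovian arrival process. \emph{Stochastic Models}, 7, 1--46.
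\item Masuyama, H. (2013a). Tail asymptotics for cumulative processes sampled at heavy-tailed random times with applications to queueing models in Markovian environments. arXiv:1203.6574.
\item Masuyama, H. (2013b). A sufficient condition for the subexponential asymptotics of GI/G/1-type Markov chains with queueing applications. arXiv:1310.4590.
\item Masuyama, H., Liu, B., and Takine, T. (2009). Subexponential asymptotics of the BMAP/GI/1 queue. \emph{Journal of the Operations Research Society of Japan}, 52, 377--401.
\item Richter, W. (1957). Local limit theorems for large deviations. \emph{Theory of Probability and its Applications}, 2, 206--220.
\item Takine, T. (2000). A new recursion for the queue length distribution in the stationary BMAP/G/1 queue. \emph{Stochastic Models}, 16, 335--341.
\item Veraverbeke, N. (1977). Asymptotic behaviour of Wiener--Hopf factors of a random walk. \emph{Stochastic Processes and their Applications}, 5, 27--37.
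\end{list}

\end{document}
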